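\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\A}{\mathcal{A}}
\newcommand{\regret}{\mathrm{Regret}}

\title{A Last-Call Analysis for Combining Stochastic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-page proof of the main theorem of Cutkosky, Das and Purohit on
combining stochastic bandit algorithms, for their algorithm and with their
hypotheses and constants. The original proof adds up regret round by round and
relies on an elimination test to control misspecified base algorithms. Ours
bounds the whole regret of a base algorithm by one comparison of indices, made
the last time it is called. The only outside result used is the
Azuma--Hoeffding inequality. The same argument shows that the elimination test
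can be deleted, and lowers the constant in the regret bound from $3$ to $3/2$.
\end{abstract}

\section{Introduction}

In a stochastic contextual bandit problem, a learner picks a policy in each of
$T$ rounds, applies it to a fresh random context, and observes a reward in
$[0,1]$. If $r_t$ is its expected reward in round $t$ and $r_\star$ is that of
the best policy, its performance is measured by
\[
  \regret=\sum_{t=1}^T (r_\star-r_t).
\]
Which algorithm keeps this small depends on the environment. Suppose then that
we hold $N$ \emph{base algorithms} $\A_1,\dots,\A_N$ and may call one of them
per round. Each $\A_i$ advertises regret $C_in^{\alpha_i}$ over its first $n$
calls. Some unknown $\A_J$ meets its advertised bound, and the others may be
arbitrarily bad.

Cutkosky, Das and Purohit \cite{cdp} solve this problem by running a UCB rule
over the base algorithms. For any targets $R_1,\dots,R_N$ satisfying an explicit
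feasibility condition, their main theorem gives, with high probability,
\begin{equation}\label{eqn:informal}
  \regret\le 3R_J .
\end{equation}
This is a non-uniform version of the guarantees obtained through mirror descent
in \cite{corral,smooth}. Their proof bounds the regret of each round and then
sums. For each base algorithm, this leaves a sum of confidence widths and a sum
of differences between its running average and its next reward. The second sum
is the obstacle, since a misspecified algorithm may deteriorate over time, and
they cap it with an elimination test. The analysis rests on five lemmas: two on
concentration, one on the survival of $\A_J$, one on what the test guarantees
for the other algorithms, and one that solves a maximization problem.

We prove (\ref{eqn:informal}) without forming either sum for the misspecified
algorithms. The index of $\A_i$ contains the average of \emph{all} its past
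rewards. At its last call, that index was at least the index of $\A_J$.
Multiplying this one inequality by the number of calls $n$ gives
\begin{equation}\label{eqn:idea}
  \text{regret due to }\A_i\ \le\
  C_in^{\alpha_i}+\tilde O(\sqrt n)+\frac nT(R_J-R_i),
\end{equation}
whether or not $\A_i$ meets its advertised bound. Adding over $i$ proves the
theorem. All we need to know about the test is that it spares $\A_J$, so the
theorem also holds for the simpler algorithm that has no test.

Looking at the last call is a standard device, and two earlier uses are
especially close to ours. Abbasi-Yadkori, Pacchiano and Phan
\cite[Theorem~2.1]{balancing} bound the cumulative regret of each base algorithm
at its last call, for a different selection rule that must be told the regret
bound of the best base algorithm. In \cite{cdp} itself, the proof of the
gap-dependent bound (Theorem~3 there) makes the same index comparison that we
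do. It uses the comparison to limit the number of calls to algorithms with a
large gap, and it obtains the target-dependent terms for the remaining
algorithms from the round-by-round argument. Our observation is that if the term
$-R_i/T$ is kept, the comparison proves the main theorem with no reference to
gaps. The idea of shifting indices to obtain non-uniform regret is due to
Lattimore \cite{pareto}.

Other work proves related bounds for different algorithms. The balancing methods
of \cite{elimination,dynamic} allow false advertised bounds and detect them by
testing. In \cite{elimination}, the inequality from the last test passed is
multiplied by the number of calls, much as in (\ref{eqn:idea}), after which
ratios of call counts must be bounded. The UCB rules of \cite{arora,latypov}
have no test, but assume that every base algorithm meets its bound relative to
its own best action. We know of no proof of the theorem of \cite{cdp} other than
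the original one.

Section~\ref{sec:setup} fixes the model. Section~\ref{sec:main} states the
algorithm and the theorem and contains the entire proof.
Section~\ref{sec:notest} records what else the proof yields.

\section{Problem Setup}\label{sec:setup}

We work in the model of \cite[Section~2]{cdp}. Contexts are i.i.d., rewards lie
in $[0,1]$, and $r_\star\in[0,1]$ is the largest expected reward of any policy.
A base algorithm receives feedback only in the rounds in which it is called. We
may therefore generate in advance a $T$-step run of each $\A_i$, with rewards
$\hat r^i_1,\dots,\hat r^i_T$, and let the $\tau$th call to $\A_i$ reveal step
$\tau$ of that run. Let $r^i_\tau$ be the conditional expectation of
$\hat r^i_\tau$ given the earlier steps of the run. A policy is chosen before
its context is drawn, so $r^i_\tau\le r_\star$. The average reward and the
regret of $\A_i$ after $n$ calls are
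\[
  \hat\mu^i_n=\frac1n\sum_{\tau=1}^n\hat r^i_\tau,
  \qquad
  G_i(n)=\sum_{\tau=1}^n(r_\star-r^i_\tau)\ \ge 0,
\]
with $\hat\mu^i_0=G_i(0)=0$. If round $t$ is the $\tau$th call to $\A_i$, then
$r_t=r^i_\tau$. Writing $n_i$ for the total number of calls to $\A_i$, we have
\[
  \regret=\sum_{i=1}^N G_i(n_i),\qquad \sum_{i=1}^N n_i=T.
\]

We use the Azuma--Hoeffding inequality in the following form
\cite[Lemma~A.7]{cbl}. If $X_1,\dots,X_n\in[0,1]$ are adapted to a filtration
$(\mathcal F_\tau)$, then for every $\epsilon>0$,
\[
  \mathbb P\left[\,\Bigl|\sum_{\tau=1}^n
  \bigl(X_\tau-\mathbb E[X_\tau\mid\mathcal F_{\tau-1}]\bigr)\Bigr|
  >\epsilon\right]\le 2e^{-2\epsilon^2/n}.
\]

\subsection{Assumptions}

We are given $\delta\in(0,1)$ and numbers $C_i\ge0$ and
$\alpha_i\in[\frac12,1]$. An index $J$ is \emph{well-specified} if
\begin{equation}\label{eqn:wellspec}
  G_J(n)\le C_Jn^{\alpha_J}\qquad\text{for all }n\le T.
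\end{equation}
We will assume that some set $S\subset\{1,\dots,N\}$, unknown to the learner,
contains a well-specified index with probability at least $1-\delta$. That index
may be random, and no regret bound is assumed for the others. Throughout,
$L=\log(T^3N/\delta)$.

\section{UCB over Bandits via the Last Call}\label{sec:main}

After $n$ calls, $\A_i$ is scored by its average reward, plus a confidence
width, minus a shift determined by its target $R_i$:
\[
  U_i(n)=\hat\mu^i_n+w_i(n)-\frac{R_i}{T},
  \qquad
  w_i(n)=\min\left(1,\frac{C_in^{\alpha_i}+\sqrt{8Ln}}{n}\right),
  \qquad w_i(0)=1.
\]
Algorithm~\ref{alg:combiner} is the algorithm of \cite{cdp} in this notation.
Ties are broken arbitrarily. If the active set $I$ becomes empty, play continues
arbitrarily; this does not happen on the event we analyze.

\begin{algorithm}[H]
\caption{The combiner of Cutkosky, Das and Purohit}\label{alg:combiner}
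\begin{algorithmic}
\STATE Start with $I=\{1,\dots,N\}$ and counters $m_1=\dots=m_N=0$.
\FOR{$t=1,\dots,T$}
  \STATE Choose $i\in I$ with the largest $U_i(m_i)$. Increase $m_i$ by one and
         let $n=m_i$.
  \STATE Play the policy proposed by $\A_i$, and return the context and the
         reward $\hat r^i_n$ to $\A_i$.
  \STATE \emph{Test:} remove $i$ from $I$ if
   $\sum_{\tau=1}^n(\hat\mu^i_{\tau-1}-\hat r^i_\tau)\ge
    C_in^{\alpha_i}+3\sqrt{Ln}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{Theorem}[{\cite[Theorem~1]{cdp}}]\label{thm:main}
Suppose that with probability at least $1-\delta$, some $J\in S$ satisfies
(\ref{eqn:wellspec}). For positive targets $R_1,\dots,R_N$, let
\[
  Q_k=\max\left[
   \frac{(1-\alpha_k)(1+\alpha_k)^{\frac1{1-\alpha_k}}
         (2C_k)^{\frac1{1-\alpha_k}}\,T^{\frac{\alpha_k}{1-\alpha_k}}}
        {\alpha_k\,R_k^{\frac{\alpha_k}{1-\alpha_k}}},\
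   \frac{288\,LT}{R_k}\right],
\]
and suppose that $R_i\ge C_iT^{\alpha_i}$ and $R_i\ge\sum_{k\ne i}Q_k$ for every
$i$. Then with probability at least $1-3\delta$, Algorithm~\ref{alg:combiner}
has
\[
  \regret\le 3\max_{j\in S}R_j .
\]
\end{Theorem}

When $\alpha_k=1$, the first entry of $Q_k$ is read as its limit as
$\alpha_k\uparrow1$, which is $0$ if $R_k\ge4C_kT$ and $\infty$ otherwise. The
targets can also be chosen explicitly. The following statement contains
\cite[Corollary~2]{cdp}, and is proved in Appendix~\ref{sec:etaproof}.

\begin{Corollary}\label{thm:eta}
Let $\eta_1,\dots,\eta_N>0$. Theorem~\ref{thm:main} remains true if its
conditions on the targets are replaced by
\[
  R_i\ge C_iT^{\alpha_i}
  +C_i^{\frac1{\alpha_i}}T\eta_i^{\frac{1-\alpha_i}{\alpha_i}}
  +18LT\eta_i+\sum_{k\ne i}\frac1{\eta_k}
  \qquad\text{for every }i.
\]
\end{Corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
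We may assume $\delta<1/3$, so that $L>1$. Note that
$n(r_\star-\hat\mu^i_n)-G_i(n)=\sum_{\tau\le n}(r^i_\tau-\hat r^i_\tau)$. By
Azuma--Hoeffding and a union bound,
\begin{equation}\label{eqn:conc}
  \bigl|\,n(r_\star-\hat\mu^i_n)-G_i(n)\,\bigr|\le\sqrt{Ln}
  \qquad\text{for all $i$ and all }1\le n\le T,
\end{equation}
except with probability $2NTe^{-2L}\le2\delta$. So with probability at least
$1-3\delta$, (\ref{eqn:conc}) holds and some $J\in S$ is well-specified. Fix
such an outcome and such a $J$. The rest is deterministic.

\medskip\noindent\emph{Step 1: every chosen index is at least $r_\star-R_J/T$.}
Since $0\le G_J(n)\le C_Jn^{\alpha_J}$, (\ref{eqn:conc}) gives
\begin{equation}\label{eqn:sandwich}
  r_\star-\frac{C_Jn^{\alpha_J}+\sqrt{Ln}}{n}\ \le\ \hat\mu^J_n\ \le\
  r_\star+\sqrt{\frac Ln}\qquad(1\le n\le T).
\end{equation}
Thus $\hat\mu^J_n+w_J(n)\ge r_\star$ for all $n\ge0$, the case $w_J(n)=1$ being
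trivial. That is, $U_J(n)\ge r_\star-R_J/T$. Moreover $J$ is never removed,
because by (\ref{eqn:sandwich}) and $\sum_{\tau=1}^{n-1}\tau^{-1/2}<2\sqrt n$
its test statistic is
\[
  \sum_{\tau=1}^{n-1}\hat\mu^J_\tau-n\hat\mu^J_n
  <\bigl(nr_\star+2\sqrt{Ln}\bigr)
   -\bigl(nr_\star-C_Jn^{\alpha_J}-\sqrt{Ln}\bigr)
  =C_Jn^{\alpha_J}+3\sqrt{Ln}.
\]

\medskip\noindent\emph{Step 2: the last call.}
Fix $i\ne J$ with $n=n_i\ge1$. At its last call $\A_i$ had index $U_i(n-1)$, so
$r_\star-R_J/T\le U_i(n-1)$. Multiply by $n$, and use
$\hat\mu^i_{n-1}+w_i(n-1)\le2$ and then $\hat r^i_n\ge0$:
\begin{align*}
  nr_\star+\frac nT(R_i-R_J)
  &\le n\bigl(\hat\mu^i_{n-1}+w_i(n-1)\bigr)\\
  &\le (n-1)\hat\mu^i_{n-1}+(n-1)w_i(n-1)+2\\
  &\le n\hat\mu^i_n+C_in^{\alpha_i}+\sqrt{8Ln}+2 .
\end{align*}
By (\ref{eqn:conc}), and since $Ln\ge1$ and $1+\sqrt8+2<6$,
\begin{equation}\label{eqn:key}
  G_i(n)\le C_in^{\alpha_i}+6\sqrt{Ln}-\frac{nR_i}T+\frac{nR_J}T .
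\end{equation}
This also holds if $n=n_i=0$.

\medskip\noindent\emph{Step 3: adding up.}
Bernoulli's inequality gives
$(1-\alpha)(1+\alpha)^{1/(1-\alpha)}\ge1\ge\alpha$ for
$\alpha\in[\frac12,1)$. The two entries of $Q_i$ therefore imply
\[
  2C_i\le (R_i/T)^{\alpha_i}Q_i^{1-\alpha_i}
  \qquad\text{and}\qquad
  12\sqrt L\le (R_i/T)^{1/2}Q_i^{1/2}.
\]
(For $\alpha_i=1$ the first holds because $Q_i\le R_J$ is finite.) Put
$y=nR_i/T$. A weighted geometric mean of $y$ and $Q_i$ is at most $y+Q_i$, so
\begin{equation}\label{eqn:mean}
  C_in^{\alpha_i}+6\sqrt{Ln}
  \le\tfrac12\,y^{\alpha_i}Q_i^{1-\alpha_i}+\tfrac12\,y^{1/2}Q_i^{1/2}
  \le\frac{nR_i}T+Q_i .
\end{equation}
Now (\ref{eqn:key}) gives $G_i(n_i)\le Q_i+n_iR_J/T$ for every $i\ne J$, and
hence
\[
  \regret=G_J(n_J)+\sum_{i\ne J}G_i(n_i)
  \le C_JT^{\alpha_J}+\sum_{i\ne J}Q_i+R_J\le3R_J. \qedhere
\]
\end{proof}

Two conventions vary within \cite{cdp}, and the proof covers both versions of
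each. First, the test threshold contains $3\sqrt{Ln}$ in the printed algorithm
but $3\sqrt{8Ln}$ in its analysis. Step~1 holds for the printed threshold and so
for any larger one. Second, $r_t$ is at first defined conditionally on the
current context and action, before the definition used above is adopted. Under
that reading $G_J$ may be negative, which affects only the upper bound in
(\ref{eqn:sandwich}). To keep that bound, impose (\ref{eqn:conc}) for both
definitions. This fails with probability at most
$4NTe^{-2L}\le4\delta^2\le2\delta$.

\section{Regret Bounds without Elimination}\label{sec:notest}

The proof never uses the fact that a misspecified algorithm has passed the test,
and Steps~1 and~2 use no property of $C_in^{\alpha_i}$ except that it is
nonnegative and nondecreasing. The same argument therefore gives a stronger
result. The details are in Appendix~\ref{sec:notestproof}.

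\begin{Theorem}\label{thm:notest}
Let $B_1,\dots,B_N$ be nondecreasing functions with $B_i(0)=0$, and let
$R_1,\dots,R_N$ be any real numbers. Suppose that with probability at least
$1-\delta$, some $J\in S$ has $G_J(n)\le B_J(n)$ for all $n\le T$. Run
Algorithm~\ref{alg:combiner} with $B_i(n)$ in place of $C_in^{\alpha_i}$, with
or without the test. Then with probability at least $1-3\delta$, there is such a
$J$ for which
\begin{equation}\label{eqn:general}
  \regret\le G_J(n_J)+\Bigl(1-\frac{n_J}T\Bigr)R_J
  +\sum_{i\ne J}\ \max_{0\le n\le T}
   \left[B_i(n)+6\sqrt{Ln}-\frac{nR_i}T\right].
\end{equation}
If $B_i(n)=C_in^{\alpha_i}$ and the targets are as in Theorem~\ref{thm:main},
the right side is at most $\frac32R_J$.
\end{Theorem}

Without the test, the combiner is a plain index rule that stores one counter and
one average per base algorithm. If a base algorithm starts well and then
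deteriorates, its own average stops it from being called before its regret can
exceed (\ref{eqn:key}).

\section{Conclusion}

The main theorem of \cite{cdp} follows from one concentration event and one
index comparison per base algorithm, and it does not require detecting
misspecification. The argument does require the optimal expected reward to be
the same in every round, since it compares averages collected at different
times. It therefore does not cover the separate combiner that \cite{cdp} gives
for linear bandits with adversarial contexts.

\appendix

\section{Proof of Corollary~\ref{thm:eta}}\label{sec:etaproof}

\begin{proof}
Steps~1 and~2 put no condition on the targets. By the weighted AM--GM inequality
and $\frac12\le\alpha_i\le1$,
\[
  C_in^{\alpha_i}
  =\Bigl(C_i^{\frac1{\alpha_i}}\eta_i^{\frac{1-\alpha_i}{\alpha_i}}n
   \Bigr)^{\alpha_i}\Bigl(\frac1{\eta_i}\Bigr)^{1-\alpha_i}
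  \le C_i^{\frac1{\alpha_i}}\eta_i^{\frac{1-\alpha_i}{\alpha_i}}n
   +\frac1{2\eta_i},
  \qquad
  6\sqrt{Ln}\le18L\eta_in+\frac1{2\eta_i}.
\]
Adding gives $C_in^{\alpha_i}+6\sqrt{Ln}\le nR_i/T+1/\eta_i$. So (\ref{eqn:key})
gives $G_i(n_i)\le1/\eta_i+n_iR_J/T$ for $i\ne J$, and
$\regret\le C_JT^{\alpha_J}+\sum_{i\ne J}1/\eta_i+R_J\le3R_J$.
\end{proof}

The targets of \cite[Corollary~2]{cdp} meet this condition. They have $288$ in
place of $18$, and their second term carries the extra factor
$\bigl(\frac{1-\alpha_i}{\alpha_i}\bigr)^{(1-\alpha_i)/\alpha_i}
(1+\alpha_i)^{1/\alpha_i}$. This factor is at least $1$ for $\alpha_i<1$ by the
Bernoulli inequality of Step~3, and its limit at $\alpha_i=1$ is $2$.

\section{Proof of Theorem~\ref{thm:notest}}\label{sec:notestproof}

\begin{proof}
Steps~1 and~2 hold word for word with $B_i(n)$ in place of $C_in^{\alpha_i}$. If
the test is deleted, the last sentence of Step~1 is not needed. Summing
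(\ref{eqn:key}) over $i\ne J$ and using $\sum_{i\ne J}n_i=T-n_J$ gives
(\ref{eqn:general}).

For the last claim, observe that for $y\ge0$, $q>0$ and
$\alpha\in[\frac12,1]$,
\[
  y^\alpha q^{1-\alpha}\le\max\bigl(y,\sqrt{yq}\bigr)\le y+\frac q4 .
\]
Using this with $q=Q_i$ in (\ref{eqn:mean}) bounds the $i$th maximum in
(\ref{eqn:general}) by $Q_i/4$, so these maxima sum to at most $R_J/4$. Using it
with $y=n_J/T$ and $q=1$ gives
\[
  G_J(n_J)\le C_Jn_J^{\alpha_J}\le R_J\Bigl(\frac{n_J}T\Bigr)^{\alpha_J}
  \le\frac{n_J}TR_J+\frac{R_J}4 .
\]
The right side of (\ref{eqn:general}) is therefore at most
$R_J+\frac14R_J+\frac14R_J=\frac32R_J$.
\end{proof}

\end{document}
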